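# A Linear Number of State Feedback Links, in Any Pattern, Places the Poles of a Generic Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katewa and Pasqualetti studied minimum-gain pole placement under an arbitrary sparsity pattern, assuming that the poles can be placed at all. We show that, for generic plants, this feasibility question is settled up to an absolute constant by counting free gains. If a pattern has at least $400n$ free entries, wherever they lie, then real static state feedback with that pattern assigns every self-conjugate spectrum to a generic plant with $n$ states. Fewer than $n$ entries never suffice. The same bound holds for output feedback: for every non-diagonal pattern if the plant is generic and strictly proper, and for every pattern if it is generic with feedthrough. In the last case the constant cannot be lowered below $3/2$, so Wang's rule that $n+1$ gains suffice does not extend to sparse feedback for such plants. The proof uses an entropy bound on the matchings of the pattern to force the existence of a real degenerate feedback.

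## I. Introduction

The eigenvalue assignment problem (EAP) for the real system

$$\mathcal Dx=Ax+Bu,\qquad y=Cx+Du,\qquad u=Fy \tag{1}$$

asks for a real gain $F$ that produces a prescribed closed loop spectrum. Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $\mathcal D$ is differentiation or the time shift. State feedback is the case $C=I$, $D=0$. In the *sparse* EAP only $N$ specified entries of $F$, called *links*, may be nonzero.

Katewa and Pasqualetti [1] developed optimality conditions and algorithms for the minimum-gain version of this problem. They assumed feasibility, noted the lack of existence results for arbitrary patterns, and proposed feasibility as a direction for further work. They also showed that it is NP-hard to decide for an individual plant. It is therefore natural to ask which patterns work for a generic plant.

A dimension count gives the necessary condition $N\ge n$. Sufficient conditions are harder because the gains must be real. The rows of a pattern can have very different sizes and can overlap arbitrarily, while the known existence arguments depend on regular structure or on the parity of a degree.

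**Related work.** For full output feedback, Brockett and Byrnes [2] showed that $mp\ge n$ is generically sufficient over $\mathbb C$. Wang [3] proved that $mp>n$ is generically sufficient over $\mathbb R$; see also [4]. Equality can fail over $\mathbb R$ [5], even for stabilization [6].

For a linear space of gains, Kim, Rosenthal and Wang [7] proved that dimension $n$ suffices for generic complex descriptor systems. Their result gives real gains when the associated projective variety has odd degree. For block diagonal patterns, real sufficient conditions were obtained by Wang [8] and by Leventides and Karcanias [9]. These involve parity conditions, restrictions on the channel sizes, or heights of Stiefel–Whitney classes. We know of no earlier bound linear in $n$ that covers all patterns over $\mathbb R$.

Several of our ideas are borrowed. Linearizing the pole map at a degenerate feedback is Wang's method [3], [4]. Obtaining real zeros from odd intersection numbers is classical and is used in [2], [7]. Comparing a cohomology ring with polynomial functions on a finite set is the method of orbit harmonics [10]. Lemma 1 is a standard alternating path inequality of monomer–dimer theory [11].

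**Contribution.** Our main result, Theorem 10, states that $N\ge400n$ links give arbitrary real pole placement in three settings:

1. state feedback, for every pattern and generic $(A,B)$;
2. output feedback with $D=0$, for every non-diagonal pattern and generic $(A,B,C)$;
3. output feedback, for every pattern and generic $(A,B,C,D)$.

The order $n$ is optimal. No connectivity, regularity or parity assumption is made. In the third setting, Theorem 13 gives patterns with $3n/2-1$ links that fail on an open set of plants.

The proof treats each row of $F$ as a point of a projective space. Degenerate feedbacks are then detected by a Chern class. Modulo two, a row with $d$ links contributes a factor that is periodic in an integer parameter, with period less than $2d$. A single value of the parameter can therefore serve rows of all sizes. The obstacle is that overlapping rows create spurious solutions in which $F$ loses rank. We show that their classes come from polynomials that vanish on the matchings of the pattern, and that there are too many matchings for the Chern class to be of this kind.

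**Paper organization.** Section II formulates the problem. Section III constructs a combinatorial certificate for every pattern, and Section IV converts it into a real degenerate feedback. Section V proves the upper and lower bounds. Section VI concludes.

## II. Sparse EAP formulation

### A. Notation and preliminary properties

Let $\mathcal P_\nu$ be the space of real polynomials in $s$ of degree at most $\nu$, and let $e_i$ be the $i$-th canonical vector. We write $z^a=\prod_i z_i^{a_i}$ and $|a|=\sum_i a_i$. Logarithms are natural. A property is *generic* if it holds outside a proper algebraic subset. A *regular zero* of a smooth map is a zero at which the derivative is onto. We use the following standard facts.

**P.1** Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. A dense semialgebraic subset of a real vector space contains the complement of a proper algebraic subset [12, Ch. 2].

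**P.2** If $\Psi$ is smooth and $\Psi(0,\cdot)$ has a regular zero, then so does $\Psi(\varepsilon,\cdot)$ for all small $\varepsilon$. The image of a map with a regular zero contains a neighborhood of the origin.

**P.3** Let $(M,h)$ be observable, with $M\in\mathbb R^{q\times q}$ and $h$ a row. Then the entries of $h\operatorname{adj}(sI+M)$ form a basis of $\mathcal P_{q-1}$. Hence the polynomials

$$\det\begin{bmatrix}\mu_0s+\mu_1&h\\ \mu&sI+M\end{bmatrix},\qquad \mu_0,\mu_1\in\mathbb R,\quad \mu\in\mathbb R^q,$$

fill $\mathcal P_{q+1}$. The case $q=0$ is allowed.

**P.4** A real square pencil with identically zero determinant is strictly equivalent over $\mathbb R$ to $\operatorname{diag}(L_\epsilon,R_2)$ for some $\epsilon\ge0$ and some pencil $R_2$. Here $L_\epsilon$ is the $\epsilon\times(\epsilon+1)$ Kronecker block. Its maximal minors are $1,s,\dots,s^\epsilon$ up to sign [13, Ch. XII].

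**P.5** Fix a finite set of points over a field and order monomials by the graded lexicographic order. A monomial is *standard* if it is not the leading monomial of a polynomial vanishing on the set. The standard monomials form a basis of the functions on the set, and their divisors are standard [14, Ch. 5].

**P.6** A nonnegative integer random variable $b$ with entropy $\mathsf H(b)$ satisfies $\mathbb Eb+\frac12\ge\exp(\mathsf H(b)-1)$. To see this, add an independent uniform variable on $[0,1]$ and use the maximum entropy property of the exponential distribution.

**P.7** The Chow ring of $\prod_i\mathbb P^{p_i-1}$ over any field is $\mathbb Z[z]/(z_i^{p_i})$, where the $z_i$ are the hyperplane classes. A class that restricts to zero outside a closed set is represented by a cycle on that set. Total Chern classes are multiplicative in exact sequences and vanish in degrees above the rank [15, Prop. 1.8, Thms. 3.2, 3.3].

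**P.8** If a torus acts on a complex algebraic scheme, its Chow groups are generated by invariant subvarieties [16, Thm. 1].

**P.9** Let $\Omega_i\subseteq\{1,\dots,p\}$, and let $(\mathbb C^*)^p$ act on $\prod_i\mathbb P(\mathbb C^{\Omega_i})$ by scaling coordinates. The equivariant Chow ring modulo two is

$$\mathbb F_2[z,t_1,\dots,t_p]\Big/\Big(\prod_{j\in\Omega_i}(z_i+t_j)\Big)_i .$$

Setting $t=0$ recovers the ordinary ring modulo two. Restriction to the fixed point $([e_{\sigma(i)}])_i$ is the substitution $z_i=t_{\sigma(i)}$. An invariant subvariety has a homogeneous equivariant class, which lifts its ordinary class and restricts to zero at fixed points outside it [17].

### B. Assignable plants

A pattern is a matrix $\bar{\mathsf F}\in\{0,1\}^{m\times p}$ whose $N$ ones mark the links. A real gain is *admissible* if it vanishes outside the links. The *term rank* $\rho$ is the largest number of links in distinct rows and distinct columns. The pattern is *diagonal* if no two links share a row or a column.

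For $\Sigma=(A,B,C,D)$ of order $n\ge1$, put

$$\chi_\Sigma(F)=\det\begin{bmatrix}sI-A&-B\\-FC&I-FD\end{bmatrix}.$$

The coefficient of $s^n$ is $\det(I-FD)$. When it is nonzero, the loop (1) is well posed and $\chi_\Sigma(F)$ is a multiple of its characteristic polynomial. If $D=0$, then $\chi_\Sigma(F)=\det(sI-A-BFC)$.

**Definition 1 (Assignability).** The plant $\Sigma$ is *assignable* if, for every monic $\pi$ of degree $n$ with real coefficients, some admissible $F$ satisfies $\chi_\Sigma(F)=\delta\pi$ with $\delta\ne0$.

By P.1, assignability is generic as soon as it holds on a dense set. It is preserved by state similarity and by transposing the plant together with the pattern. To prove it, we may leave links, inputs and outputs unused.

## III. Certificates for a sparsity pattern

Suppose that each row $i$ is given a set $\Omega_i$ of columns in which it has links. A *matching* of a set $R$ of rows is an injective map $\sigma$ on $R$ with $\sigma(i)\in\Omega_i$. Let $\mathbb K=\mathbb F_2(t_1,\dots,t_p)$. The *matching point* of $\sigma$ is $(t_{\sigma(i)})_{i\in R}\in\mathbb K^R$. Let $T_i$ be the least power of two with $T_i\ge|\Omega_i|$.

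**Definition 2 (Certificate).** A *certificate* consists of a nonempty set $\mathcal I$ of rows, sets $\Omega_i$ as above, and integers $1\le a_i<|\Omega_i|$ for $i\in\mathcal I$, such that:

(i) there is one integer $k$ with $a_i\equiv k\pmod{T_i}$ for all $i\in\mathcal I$;

(ii) no polynomial over $\mathbb K$ of degree less than $|a|$ agrees with $z^a$ at all matching points of $\mathcal I$.

Its *weight* is $|a|$.

Condition (ii) forces $\mathcal I$ to have a matching, so $|\mathcal I|\le\rho$. It also records the overlap of the rows. For instance, $z_1z_2$ satisfies (ii) when $\Omega_1=\{1,2\}$ and $\Omega_2=\{3,4\}$. It fails when $\Omega_2=\{2,3\}$, because $(z_1+t_1)(z_2+t_3)$ then vanishes at every matching point.

Delete the empty rows, and let $d_i$ and $d'_j$ be the numbers of links in row $i$ and column $j$. After transposing if necessary, at least half of the links $(i,j)$ satisfy $d'_j\le d_i$. For the rest of this section, set

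$$\Omega_i=\{j:\bar{\mathsf F}_{ij}=1,\ d'_j\le d_i\},\qquad\text{so that}\qquad\sum_i|\Omega_i|\ge N/2. \tag{2}$$

Let $\zeta(R)$ count the matchings of $R$, with $\zeta(\emptyset)=1$. Let $\zeta_j(R)$ count those that avoid column $j$.

**Lemma 1 (Monotonicity).** If $i\notin R$, then $\zeta_j(R\cup\{i\})\,\zeta(R)\le\zeta(R\cup\{i\})\,\zeta_j(R)$.

*Proof.* Take a pair $(\sigma,\tau)$ counted on the left. If $\tau$ avoids $j$, keep the pair. Otherwise, the component of $j$ in the union of the two matchings is an alternating path starting at $j$. The path enters rows along edges of $\tau$. It therefore never reaches $i$, and it ends at a column. Exchange $\sigma$ and $\tau$ along it. The new first matching uses $j$ and the new second matching avoids $j$.

The exchange is reversible, and the two cases are distinguished by whether the first matching uses $j$. This gives an injection into the pairs counted on the right. ∎

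**Lemma 2 (Rows with many matchings).** There are rows, renumbered $1,\dots,r$ with $d_1\le\dots\le d_r$, for which the ratios

$$q_i=\frac{\zeta(\{1,\dots,i\})}{\zeta(\{1,\dots,i-1\})}$$

satisfy

$$\frac{d_i}4\le q_i\le d_i,\qquad W\triangleq\sum_{i=1}^r\Big(q_i+\frac34d_i\Big)\ge\frac N4 .$$

*Proof.* Examine all rows in order of nondecreasing $d_i$. Let $R_i$ be the set accepted before row $i$, and put $q_i=\zeta(R_i\cup\{i\})/\zeta(R_i)\le d_i$. Accept $i$ if $q_i\ge d_i/4$. Let $R$ be the final set.

Write $\omega_j(R)$ for the probability that a uniform matching of $R$ uses column $j$. The ratio $q_i$ is the expected number of columns in $\Omega_i$ left unused by a uniform matching of $R_i$. By Lemma 1,

$$|\Omega_i|=q_i+\sum_{j\in\Omega_i}\omega_j(R_i)\le q_i+\sum_{j\in\Omega_i}\omega_j(R).$$

For a uniform matching $\sigma$ of $R$, (2) gives

$$\sum_jd'_j\,\omega_j(R)=\mathbb E\sum_{i\in R}d'_{\sigma(i)}\le\sum_{i\in R}d_i .$$

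Sum the first display over all rows. Rejected rows have $q_i<d_i/4$, and $\sum_i d_i=N$. Thus

$$\frac N2\le\frac N4+\sum_{i\in R}\Big(q_i-\frac{d_i}4\Big)+\sum_{i\in R}d_i=\frac N4+W.\qquad∎$$

The total number of matchings is not enough for our purpose, since many short rows can dominate it. The next proof uses the counts for all initial segments at once.

**Lemma 3 (A standard monomial of large degree).** The set of matching points of $\{1,\dots,r\}$ has a standard monomial $z^b$ with

$$|b|\ge\frac W{4\mathrm e}-\frac r2 .$$

*Proof.* By P.5 there are $q_1\cdots q_r$ standard monomials. Choose one, $z^b$, uniformly at random.

The standard monomials in $z_1,\dots,z_h$ are linearly independent functions that depend only on the matching of the first $h$ rows. There are therefore at most $q_1\cdots q_h$ of them. Divisors of standard monomials are standard, so $(b_1,\dots,b_h)$ takes at most this many values. Subadditivity of entropy gives, for $0\le h<r$,

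$$\sum_{i>h}\mathsf H(b_i)\ge\mathsf H(b)-\mathsf H(b_1,\dots,b_h)\ge\sum_{i>h}\log q_i .$$

Multiply by $d_{h+1}-d_h\ge0$, where $d_0=0$, and sum over $h$. We obtain

$$\sum_id_i\big(\mathsf H(b_i)-\log q_i\big)\ge0. \tag{3}$$

Put $\theta_i=q_i/d_i\in[\frac14,1]$. By P.6 and $\mathrm e^x\ge1+x$,

$$\mathbb Eb_i+\frac12\ge\frac{d_i}{4\mathrm e}\Big(1+\log(4\theta_i)+\mathsf H(b_i)-\log q_i\Big).$$

On $[\frac14,1]$ we have $1+\log(4\theta)\ge\theta+\frac34$. Summing over $i$ and using (3) gives $\mathbb E|b|\ge W/(4\mathrm e)-r/2$. ∎

It remains to lower the exponents so that they are residues of a single integer. Seven candidate integers are enough.

**Theorem 4 (Existence of certificates).** If $N\ge400n$ and $\rho\le n$, then the pattern or its transpose has a certificate of weight greater than $n$.

*Proof.* Take $z^b$ from Lemma 3. The polynomial $\prod_{j\in\Omega_i}(z_i+t_j)$ vanishes at all matching points, so $b_i<|\Omega_i|\le T_i$.

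For $c=0,\dots,6$, let $k_c$ be the sum of the powers $2^h<\max_iT_i$ with $h\ge0$ and $h\equiv c\pmod 7$. Let $a_i(c)\in\{0,\dots,T_i-1\}$ be the residue of $k_c$ modulo $T_i$. We claim that

$$\sum_{c:\ a_i(c)\le b_i}a_i(c)\ge b_i-\frac{T_i}{127}. \tag{4}$$

For $j\in\mathbb Z$, let $\gamma_j$ be the sum of the $2^h$ with $0\le h\le j$ and $h\equiv j\pmod7$. The difference $\gamma_{j+1}-2\gamma_j$ is one if $j+1$ is a nonnegative multiple of seven, and zero otherwise. Write $T_i=2^\beta$. The seven residues $a_i(c)$ are $\gamma_{\beta-7},\dots,\gamma_{\beta-1}$. Moreover $\gamma_{\beta-7}\le T_i/127$ and $\gamma_\beta\ge T_i>b_i$.

If $b_i<\gamma_{\beta-7}$, then (4) is immediate. Otherwise, let $J\le\beta-1$ be the last index with $\gamma_J\le b_i$. Telescoping gives

$$\sum_{j=\beta-7}^{J}\gamma_j\ge\gamma_{J+1}-\gamma_{\beta-7}-1\ge b_i-\frac{T_i}{127},$$

which proves (4).

Now $\sum_{i\le r}T_i\le2\sum_{i\le r}d_i\le2W$ and $r\le\rho\le n$. Sum (4) over $i$ and choose the best $c$. Put $a_i=a_i(c)$ and $\mathcal I=\{i:1\le a_i\le b_i\}$. Then

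$$7\sum_{i\in\mathcal I}a_i\ge\Big(\frac1{4\mathrm e}-\frac2{127}\Big)W-\frac r2\ge0.019N-\frac n2\ge7.1\,n .$$

Condition (i) of Definition 2 holds with $k=k_c$. The monomial $z^a=\prod_{i\in\mathcal I}z_i^{a_i}$ divides $z^b$, so it is standard. Suppose that a polynomial $g$ of smaller degree agreed with $z^a$ at the matching points of $\mathcal I$. Then $z^a-g$ would vanish at those of $\{1,\dots,r\}$ and have leading monomial $z^a$. This is impossible, so (ii) holds. ∎

## IV. Real degenerate feedbacks

Throughout this section, fix a certificate with rows $\mathcal I=\{1,\dots,m\}$. Fix $\kappa\in\{0,1\}$ and subspaces $V_i\subseteq\mathbb R^{\Omega_i}$, each of codimension $\kappa$. Let $\mathcal V$ be the space of $m\times p$ matrices whose $i$-th row lies in $V_i$. We consider plants $\Sigma$ with $m$ inputs, $p$ outputs and order $\nu$, where

$$0\le\nu<|a|-\kappa m. \tag{5}$$

The zero polynomial of the square plant with output $Fy$ is

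$$\Phi_\Sigma(F)=\det\begin{bmatrix}sI-A&-B\\FC&FD\end{bmatrix}\in\mathcal P_\nu .$$

**Theorem 5 (Real degenerate feedback).** For every real plant $\Sigma$ satisfying (5), there is $F\in\mathcal V$ of rank $m$ with $\Phi_\Sigma(F)=0$.

*Proof.* Consider the varieties

$$X'=\prod_i\mathbb P(V_i)\subseteq X=\prod_i\mathbb P(\mathbb R^{\Omega_i})$$

over $\mathbb R$. Let $\Delta\subseteq X$ be the closed set where the rows $f_1,\dots,f_m$ are linearly dependent.

*Step 1: the class $z^a$ is carried by degenerate feedbacks.* Choose $\ell>\nu$ with $\ell\equiv k-\kappa\pmod{\max_iT_i}$. Consider real polynomial vectors $x(s),u(s)$ of degree less than $\ell$ that satisfy $(sI-A)x=Bu$. There are $\ell(\nu+m)$ unknown coefficients and $(\ell+1)\nu$ equations. Hence the solutions contain a subspace $\mathcal W$ of dimension $\ell m-\nu$.

For $(x,u)\in\mathcal W$, put $y=Cx+Du$. The $\ell$ coefficients of $f_iy(s)$ are linear in $f_i$. They define a map of vector bundles on $X'$,

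$$\mathcal W\otimes\mathcal O\longrightarrow\mathcal E=\bigoplus_i\mathcal O_i(1)^{\oplus\ell}.$$

Let $Z\subseteq X'$ be the closed set where it is not injective. At a point of $Z$, the pencil defining $\Phi_\Sigma(F)$ has a nonzero polynomial null vector. It therefore suffices to find a real point of $Z\setminus\Delta$.

On $X'\setminus Z$, the bundle $\mathcal E$ has a trivial subbundle with quotient of rank $\nu$. Put $d=|a|-\kappa m>\nu$. By P.7, $c_d(\mathcal E)$ is represented by a cycle on $Z$.

Modulo two, $(1+z_i)^{T_i}=1+z_i^{T_i}=1$. Condition (i) of the certificate gives

$$c(\mathcal E)=\prod_i(1+z_i)^\ell\equiv\prod_i(1+z_i)^{a_i-\kappa}\pmod2 .$$

Thus $c_d(\mathcal E)\equiv\prod_iz_i^{a_i-\kappa}$. Pushing forward to $X$ multiplies this class by $\prod_iz_i^\kappa$. Consequently,

$$z^a\equiv\sum_Y[Y]\pmod2 \tag{6}$$

in the Chow ring of $X$. The sum runs over finitely many subvarieties $Y\subseteq Z$, irreducible over $\mathbb R$ and of codimension $|a|$ in $X$.

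*Step 2: without a real solution, only $\Delta$ contributes.* Suppose that $Z\setminus\Delta$ has no real point, and let $Y\not\subseteq\Delta$ occur in (6). Each coefficient of $[Y]$ is the degree of a zero-cycle obtained by cutting $Y$ with $\dim Y$ hyperplanes from the factors of $X$.

Choose real hyperplanes successively, so that none contains a component of what remains of $Y$ or of $Y\cap\Delta$. Since $\dim(Y\cap\Delta)<\dim Y$, the resulting zero-cycle avoids $\Delta$. All its points are therefore nonreal, and its degree is even. We may thus delete from (6) every $Y$ that is not contained in $\Delta$.

*Step 3: $\Delta$ cannot carry $z^a$.* Extend scalars to $\mathbb C$. Scaling the columns by nonzero numbers preserves $\Delta$. By P.8, applied to $\Delta$, we may assume that all the subvarieties in (6) are invariant under this action and still lie in $\Delta$.

By P.9, the sum of their equivariant classes is represented by a homogeneous polynomial $g\in\mathbb F_2[z,t]$ of degree $|a|$, with degree less than $|\Omega_i|$ in each $z_i$. Equation (6) says that $g(z,0)=z^a$.

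If $\sigma$ is a matching, the rows $e_{\sigma(i)}^{\mathsf T}$ are independent. The corresponding fixed point lies outside $\Delta$, so $g$ vanishes under $z_i=t_{\sigma(i)}$. Hence $z^a-g$, viewed in $\mathbb K[z]$, has degree less than $|a|$ and agrees with $z^a$ at every matching point. This contradicts condition (ii) of the certificate. ∎

We next show that the zero can be made regular. Consider pencils

$$R(s)=\begin{bmatrix}sI_\nu-A&-B\\H&J\end{bmatrix},\qquad J\in\mathbb R^{m\times m}. \tag{7}$$

Write the first $m-1$ columns of $J$ as $\left[\begin{smallmatrix}h\\M\end{smallmatrix}\right]$, where $h$ is a row. We use two open conditions:

(a) the entries of $\operatorname{adj}R(s)$ span $\mathcal P_\nu$;

(b) the pair $(M,h)$ is observable (no condition if $m=1$).

Condition (a) says exactly that the derivative of $\det R$ with respect to $(A,B,H,J)$ is onto $\mathcal P_\nu$.

**Lemma 6 (Perturbation of singular pencils).** Every real pencil (7) with $\det R=0$ is a limit of such pencils satisfying (a) and (b).

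*Proof.* By P.4, $R$ is strictly equivalent to $\operatorname{diag}(L_\epsilon,R_2)$. The coefficient of $s$ in $R_2$ has rank $\eta=\nu-\epsilon$ and size $(\eta+m)\times(\eta+m-1)$. By changing only the constant term, we can therefore turn $R_2$ into a pencil $R_2^*$ equivalent to $\operatorname{diag}(L_\eta^{\mathsf T},I_{m-1})$.

The adjugate of $\operatorname{diag}(L_\epsilon,L_\eta^{\mathsf T},I_{m-1})$ contains $\pm s^{i+j}$ for all $0\le i\le\epsilon$ and $0\le j\le\eta$. So (a) holds when $R_2$ is replaced by $R_2^*$. Along the line from $R_2$ to $R_2^*$ the whole pencil stays singular, and (a) fails at only finitely many points. Undoing the equivalence gives singular pencils of the form (7) that satisfy (a) and converge to $R$.

For such a pencil, the coefficient $\det J$ of $s^\nu$ vanishes and has nonzero derivative. Thus $J$ has rank $m-1$. Replacing $(B,H,J)$ by $(BQ,PH,PJQ)$, with $P,Q$ invertible, preserves singularity and (a). The matrix $PJQ$ ranges over all matrices of rank $m-1$. Hence (b) holds for generic $(P,Q)$, including pairs arbitrarily close to $(I,I)$. ∎

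**Corollary 7 (Regular degenerate feedback).** For a dense set of plants of order $\nu$ as in (5), the map $\Phi_\Sigma:\mathcal V\to\mathcal P_\nu$ has a regular zero $F_0$ such that $J=F_0D$ satisfies (b).

*Proof.* Let $\mathcal J$ be the set of pairs $(F,\Sigma)$ such that $F\in\mathcal V$ has rank $m$ and the pencil of $(A,B,FC,FD)$ is singular and satisfies (a) and (b).

For $F$ of rank $m$, the linear map $\Sigma\mapsto(A,B,FC,FD)$ is onto. This has two consequences. First, $\partial_\Sigma\Phi$ is onto at each point of $\mathcal J$, so $\mathcal J$ is a smooth manifold. Second, Theorem 5 and Lemma 6 show that the projection of $\mathcal J$ to the plants has dense image.

By P.1 and Sard's theorem, the regular values in this image are dense. Let $(F_0,\Sigma)\in\mathcal J$ lie over one of them. Every variation $\delta\Sigma$ lifts to a tangent vector of $\mathcal J$, so some $\delta F\in\mathcal V$ satisfies

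$$\partial_F\Phi\,\delta F=-\partial_\Sigma\Phi\,\delta\Sigma .$$

Thus $\partial_F\Phi$ is onto. ∎

## V. Feasibility of the sparse EAP

### A. Sufficient conditions

For diagonal $E$ and admissible $F$, define

$$\Theta(E,F)=\det\begin{bmatrix}sI-A&-B\\FC&E+FD\end{bmatrix}.$$

If $E$ is invertible, then $-E^{-1}F$ is admissible and

$$\Theta(E,F)=\det E\cdot\chi_\Sigma(-E^{-1}F). \tag{8}$$

To assign $\pi$, it therefore suffices to solve $\Theta(E,F)=\delta\pi$ with $\delta\ne0$ and $E$ invertible. When $D=0$, invertibility is automatic, because the coefficient of $s^n$ in $\Theta$ is $\det E$.

**Lemma 8 (From certificates to pole placement).** Suppose the pattern has a certificate of weight greater than $n$. Then a generic plant $(A,B,C,D)$ of order $n$ is assignable. If also $|\mathcal I|<n$, then a generic plant $(A,B,C,0)$ is assignable.

*Proof.* Use only the inputs in $\mathcal I$ and the links in the sets $\Omega_i$. Write $m=|\mathcal I|$.

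*Plants with feedthrough.* Apply Corollary 7 with $\kappa=0$ and $\nu=n$. For a dense set of plants, $\Theta(0,\cdot)=\Phi_\Sigma$ has a regular zero. By P.2, for small $\varepsilon\ne0$ the image of $\Theta(\varepsilon I,\cdot)$ contains a neighborhood of $0\in\mathcal P_n$. The claim follows from (8).

*Strictly proper plants.* Here $\Theta(0,\cdot)$ has degree at most $n-m$, and the remaining coefficients must be recovered by rescaling.

Since $m<n$, the matrix $[B,\ ABe_1]$ generically has rank $m+1$. By similarity, it suffices to prove density among plants of the form

$$B=\begin{bmatrix}I_m\\0\end{bmatrix},\quad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad C=[C_1,\ C_2],\quad A_{21}e_1=e_1 .$$

For these plants,

$$\Theta(E,F)=\det\begin{bmatrix}E(sI-A_{11})+FC_1&-EA_{12}+FC_2\\-A_{21}&sI-A_{22}\end{bmatrix}. \tag{9}$$

We may assume that the first column $v$ of $C$ has no zero entry. Put $V_i=\{f\in\mathbb R^{\Omega_i}:fv=0\}$, so that $\kappa=1$.

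Define a plant $\Sigma'$ of order $\nu=n-m-1$ as follows. Let $[D',C']$ consist of columns $2,\dots,n$ of $C$. Let $[B',A']$ consist of rows $m+2,\dots,n$ and columns $2,\dots,n$ of $A$. For $F\in\mathcal V$ and $E=0$, the first column of the matrix in (9) is $-e_{m+1}$. Expanding along it gives

$$\Theta(0,F)=\pm\Phi_{\Sigma'}(F),\qquad F\in\mathcal V. \tag{10}$$

Condition (5) holds, and the entries of $\Sigma'$ are free parameters distinct from $v$. After an arbitrarily small perturbation, Corollary 7 gives a regular zero $F_0$ of (10), as a map into $\mathcal P_{n-m-1}$, with

$$F_0C_1=\begin{bmatrix}0&h\\0&M\end{bmatrix},\qquad(M,h)\text{ observable}.$$

Now let $F$ range over all of $\prod_i\mathbb R^{\Omega_i}$, and put $E_\alpha=\operatorname{diag}(\alpha,1,\dots,1)$. Multilinearity in the first $m$ rows of (9) gives

$$\Theta(\varepsilon E_\alpha,F)=\sum_{l=0}^m\varepsilon^l\,\Theta_l(\alpha,F),\qquad\deg\Theta_l\le n-m+l .$$

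The coefficient of $s^{n-m+l}$ in $\Theta_l$ equals the coefficient of $s^l$ in $\det(sE_\alpha+FC_1)$.

For $l=1,\dots,m$, divide the coefficient of $s^{n-m+l}$ in $\Theta(\varepsilon E_\alpha,F)$ by $\varepsilon^l$, and leave the other coefficients unchanged. This defines a polynomial map $\Psi(\varepsilon,\alpha,F)$ into $\mathcal P_{n-m-1}\times\mathcal P_m$, with

$$\Psi(0,\alpha,F)=\Big(\Theta(0,F)\bmod s^{n-m},\ \ \det(sE_\alpha+FC_1)\Big).$$

It vanishes at $(\alpha,F)=(0,F_0)$. At this point the first column of $sE_\alpha+FC_1$ is zero. The derivative of the second component is therefore obtained by replacing that column with $s\,\delta\alpha\,e_1+\delta F\,v$. The vector $\delta F\,v$ is arbitrary, so this derivative is onto $\mathcal P_m$ by P.3.

On the directions with $\delta\alpha=0$ and $\delta F\in\mathcal V$, the derivative of the second component vanishes. That of the first is onto $\mathcal P_{n-m-1}$ by (10). Hence $(0,F_0)$ is a regular zero of $\Psi(0,\cdot)$.

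By P.2, for small $\varepsilon\ne0$ the image of $\Psi(\varepsilon,\cdot)$ contains a neighborhood of the origin. Undoing the rescaling, so does the image of $\Theta$. The claim follows from (8). ∎

Patterns of large term rank are handled directly by Wang's method [3], [8].

**Lemma 9 (Large term rank).**

(i) If $\rho\ge n$ and the pattern is not diagonal, then a generic $(A,B,C,0)$ is assignable.

(ii) If $\rho\ge n+1$, then a generic $(A,B,C,D)$ is assignable.

*Proof.* (i) Take $\rho$ links in distinct rows and columns. There is a further link, and by maximality it shares a row or a column with one of them. After transposing and renumbering, the pattern contains $(i,i)$ for $i\le n$ and $(1,j)$ for some $j\ne1$. Use the first $n$ inputs. Generically $B$ is then invertible, and we may take $B=I$.

Let $c_i$ be the rows of $C$, and assume $c_{i1}\ne0$ for $i\le n$. Put $c=c_j-(c_{j1}/c_{11})c_1=(0,h)$. Choose $F$ so that the rows of $FC$ are $c+\tau c_1,f_2c_2,\dots,f_nc_n$. Then

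$$\Theta(E_\alpha,F)=\det\big(E_\alpha(sI-A)+FC\big).$$

At $\alpha=\tau=0$ and $f_i=A_{i1}/c_{i1}$, this matrix has the form $\left[\begin{smallmatrix}0&h\\0&sI+M\end{smallmatrix}\right]$.

If $n\ge2$, then generically $h\ne0$, and the lower right block of $A$ varies $M$ freely. So $(M,h)$ is generically observable. The first column has variation

$$\big((s-A_{11})\delta\alpha+c_{11}\delta\tau,\ c_{21}\delta f_2,\dots,c_{n1}\delta f_n\big)^{\mathsf T},$$

where $A_{i1}$ now denotes a scalar entry. By P.3 we have a regular zero of $\Theta$, and P.2 applies.

(ii) Use $n+1$ links $(i,i)$, and take $m=p=n+1$. Generically $\ker B$ is spanned by a vector $u$ such that $u$ and $y=Du$ have no zero entries. Put $F_0=\operatorname{diag}(u_i/y_i)$.

Choose an invertible $Q=[Q_1,u]$ with $BQ=[I,0]$, and let $K=(I-F_0D)Q_1$. Perturbing $D$ with $Du$ fixed, we may assume that $K$ has rank $n$. After the change of inputs $Q$, the last column of the matrix defining $\chi_\Sigma(F_0)$ is zero. The derivative of $\chi_\Sigma$ at $F_0$ is therefore a nonzero multiple of

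$$\delta F\mapsto\det\big[K(sI-A)-F_0C,\ \ \delta F\,y\big].$$

Its image is spanned by the maximal minors of $K(sI-A)-F_0C$. For a suitable $C$ this pencil is equivalent to $L_n^{\mathsf T}$. Hence the minors span $\mathcal P_n$ for generic $C$, and P.2 applies. ∎

We can now prove the main result.

**Theorem 10 (A linear number of links suffices).** Let $\bar{\mathsf F}\in\{0,1\}^{m\times p}$ have $N\ge400n$ links.

(i) If $p=n$, then for generic $(A,B)$ every real monic polynomial of degree $n$ equals $\det(sI-A-BF)$ for some admissible real $F$.

(ii) If $\bar{\mathsf F}$ is not diagonal, then a generic strictly proper plant $(A,B,C,0)$ of order $n$ is assignable.

(iii) A generic plant $(A,B,C,D)$ of order $n$ is assignable.

Conversely, no plant of order $n$ is assignable with fewer than $n$ links.

*Proof.* For (ii), use Lemma 9(i) if $\rho\ge n$. Otherwise, Theorem 4 gives a certificate for the pattern or its transpose. It has $|\mathcal I|\le\rho<n$, so Lemma 8 applies. For (iii), use Lemma 9(ii) if $\rho>n$, and Theorem 4 with Lemma 8 otherwise.

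In (i) the pattern is not diagonal, because $N>p$. For invertible $C$, the plant $(A,B,C,0)$ is similar to $(CAC^{-1},CB,I,0)$. This map onto pairs is continuous and surjective. By (ii), the assignable pairs are dense, and hence generic.

Finally, the monic closed loop polynomial is a smooth function of $N$ gains. Its image has measure zero if $N<n$. ∎

**Corollary 11 (Minimum-gain problem).** Fix $m$ and $n$. Outside one proper algebraic set of pairs $(A,B)$, the following holds for every $m\times n$ pattern with at least $400n$ links and every self-conjugate list of $n$ poles. Admissible real state feedbacks that assign these poles exist, and one of them has minimum Frobenius norm.

*Proof.* There are finitely many patterns, so Theorem 10(i) holds for all of them on a common generic set. Each feasible set is nonempty and closed. ∎

For distinct poles, this establishes the feasibility hypothesis of [1, Assumption 2] for such plants and patterns. It also shows that a generic plant remains assignable after any deletion of links that leaves $400n$ of them, provided the gains are recomputed.

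**Remark 12 (Diagonal patterns).** The exception in Theorem 10(ii) is needed. Take a diagonal pattern with $N=m=p=n(n+1)/2$. Let $C=B^{\mathsf T}$, where the columns of $B$ give a basis $b_ib_i^{\mathsf T}$ of the symmetric matrices. The quadratic form $\operatorname{tr}[(BFC)^2]$ in the gains is positive definite, and remains so for nearby plants. Thus $\operatorname{tr}[(A+BFC)^2]$ is bounded below. For $n\ge2$, the sum of the squares of a self-conjugate spectrum is not bounded below. □

### B. A lower bound beyond the parameter count

Wang's theorem suggests that $N>n$ might always suffice. For plants with feedthrough, this fails by a margin proportional to $n$.

**Theorem 13 (Failure of the parameter count).** For every even $n\ge4$, there is an $n\times n$ pattern with $3n/2-1$ links and a nonempty open set of plants $(A,B,C,D)$ of order $n$ for which the polynomial $(s^2+1)^{n/2}$ cannot be assigned.

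*Proof.* Consider the plant and gain

$$\mathcal Dx_1=u_1,\quad\mathcal Dx_2=x_1+u_2,\quad y_1=x_1,\quad y_2=x_2+u_1,\qquad F=\begin{bmatrix}f_1&f_3\\0&f_2\end{bmatrix}.$$

Its closed loop polynomial is $(s-f_1)(s-f_2)-f_3(s^2+1)$. In terms of the minors $(w_0,\dots,w_4)=(1,f_1,f_2,f_3,f_1f_2)$, this is

$$w_0s^2-(w_1+w_2)s+w_4-w_3(s^2+1). \tag{11}$$

The minors lie on the cone $w_0w_4=w_1w_2$. If (11) vanishes at a real point of this cone, then $w_0=w_3=w_4$ and $w_2=-w_1$. Hence $w_0^2=-w_1^2$, and $w=0$. By compactness, the norm of (11) is at least a positive multiple of $\|w\|$ on the cone.

Let $\Sigma_0$ be the direct sum of $n/2-1$ copies of this plant and two scalar integrators. Use the block diagonal pattern with the above three links for each copy and one link for each integrator. It has $3n/2-1$ links.

Let $\mu(F)$ be the largest absolute value of a minor of $F$, including the empty minor $1$. Equip $\mathcal P_n$ with the norm

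$$\|\pi\|=\sup_{s\in\mathbb R}\frac{|\pi(s)|}{(s^2+1)^{n/2}} .$$

The polynomial $\chi_{\Sigma_0}(F)$ is the product of the polynomials of the blocks. Each nonzero minor of $F$ is, up to sign, a product of minors of the blocks. For fixed degrees, compactness shows that the norm of a product of polynomials is at least a positive multiple of the product of their norms. Consequently $\|\chi_{\Sigma_0}(F)\|\ge c\,\mu(F)$ for some $c>0$ and all admissible $F$.

By Laplace expansion, $\chi_\Sigma(F)$ is a linear combination of the minors of $F$, with coefficients in $\mathcal P_n$ that depend continuously on $\Sigma$. For all $\Sigma$ near $\Sigma_0$ and all admissible $F$, we therefore have

$$\|\chi_\Sigma(F)-\chi_{\Sigma_0}(F)\|\le\tfrac13\|\chi_{\Sigma_0}(F)\|. \tag{12}$$

Suppose that $\chi_\Sigma(F)=\delta(s^2+1)^{n/2}$ with $\delta\ne0$. Then (12) gives $\|\chi_{\Sigma_0}(F)\|\le\frac32|\delta|$, so the left side of (12) is at most $|\delta|/2$. However, each scalar integrator gives $\chi_{\Sigma_0}(F)$ a real root. Evaluating there shows that the left side is at least $|\delta|$, a contradiction. ∎

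## VI. Conclusion

For generic plants, the number of state feedback links that guarantees real pole placement, regardless of their positions, is of order exactly $n$. The same holds for output feedback, with diagonal patterns excluded when the plant is strictly proper. For plants with feedthrough, the best constant lies between $3/2$ and $400$.

The constant $400$ has not been optimized. Theorem 13 uses feedthrough, and we do not know whether $N>n$ always suffices for state feedback. Our genericity is in the full space of plant matrices, so plants with prescribed zeros are not covered. The parity argument proves existence only, and an efficient construction of the gains remains to be found.

## References

[1] V. Katewa and F. Pasqualetti, "Minimum-gain pole placement with sparse static feedback," arXiv:1805.08762.

[2] R. W. Brockett and C. I. Byrnes, "Multivariable Nyquist criteria, root loci, and pole placement: A geometric viewpoint," *IEEE Trans. Automat. Control*, vol. 26, 1981.

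[3] X. Wang, "Pole placement by static output feedback," *J. Math. Systems Estim. Control*, vol. 2, 1992.

[4] J. Rosenthal, J. M. Schumacher, and J. C. Willems, "Generic eigenvalue assignment by memoryless real output feedback," *Systems Control Lett.*, vol. 26, 1995.

[5] A. Eremenko and A. Gabrielov, "Pole placement by static output feedback for generic linear systems," *SIAM J. Control Optim.*, vol. 41, 2002.

[6] Z. Hao, "Failure of static output feedback stabilization in dimension twelve with three inputs and four outputs," arXiv:2612.25952.

[7] M. Kim, J. Rosenthal, and X. A. Wang, "Pole placement and matrix extension problems: A common point of view," *SIAM J. Control Optim.*, vol. 42, 2004; preprint arXiv:math/9903174.

[8] X. Wang, "Decentralized pole assignment and product Grassmannians," *SIAM J. Control Optim.*, vol. 32, 1994.

[9] J. Leventides and N. Karcanias, "Sufficient conditions for arbitrary pole assignment by constant decentralized output feedback," *Math. Control Signals Systems*, vol. 8, 1995.

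[10] A. M. Garsia and C. Procesi, "On certain graded $S_n$-modules and the $q$-Kostka polynomials," *Adv. Math.*, vol. 94, 1992.

[11] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, vol. 25, 1972.

[12] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[13] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.

[14] D. Cox, J. Little, and D. O'Shea, *Ideals, Varieties, and Algorithms*, 4th ed. Springer, 2015.

[15] W. Fulton, *Intersection Theory*, 2nd ed. Springer, 1998.

[16] W. Fulton, R. MacPherson, F. Sottile, and B. Sturmfels, "Intersection theory on spherical varieties," *J. Algebraic Geom.*, vol. 4, 1995.

[17] D. Edidin and W. Graham, "Equivariant intersection theory," *Invent. Math.*, vol. 131, 1998.
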